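\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\bA}{\mathbf A}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Small Tail Probabilities for Testing the Mean Matrix in High-Dimensional Transposable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for the mean matrix of transposable data are often followed by a multiplicity correction, so their small $p$-values must be accurate in relative terms. We strengthen the central limit theorem of Touloumis, Tavar\'e and Marioni to a finite-sample bound on relative error, for any mean matrix, when the noise variables are independent and have an exponential moment. With $N$ subjects and effective dimension $d$, the null tail at $x$ standard deviations is asymptotically the same as for normal data whenever $x=o(\min\{d^{1/2},N^{1/3}d^{1/6}\})$. This range is optimal when $d/N^{1/3}\to\infty$. If $d$ is proportional to $N$ it is $x=o(N^{1/2})$, against $x=o(N^{1/6})$ in earlier results. We also prove that the sign-change $p$-value, which needs no knowledge of the covariance matrix, has vanishing relative error at level $\alpha$ for $\log(1/\alpha)$ as large as $\min(N,d)$, up to a logarithmic factor, even if the data are skewed.
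\end{abstract}

\section{Introduction}
Expression levels of many genes in several tissues of one subject form a matrix in which both rows and columns carry meaning. Allen and Tibshirani (2010) call such data transposable. Touloumis, Tavar\'e and Marioni (2015), hereafter TTM, test whether the mean is constant within given groups of columns. In their glioblastoma analysis the test is repeated over many gene sets and corrected for multiplicity. Decisions of this kind rest on very small tail probabilities, about which convergence in distribution says little.

In mathematical terms, let $\mathbf X_1,\ldots,\mathbf X_N$ be i.i.d.\ $r\times c$ matrices with mean $\mathbf M$, and let $\bS=\mathrm{cov}[\mathrm{vec}(\mathbf X_i)]$. Let $\bP$ be the projection that centers each column group. The hypothesis $\mathrm H_0:\mathbf M\bP=\mathbf 0$ is tested with
\[
G_N=\frac1{N(N-1)}\sum_{i\ne j}\tr(\mathbf X_i^T\mathbf X_j\bP),
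\]
a matrix version of the statistic of Chen and Qin (2010). Put $\bO=(\bP\otimes\bI_r)\bS(\bP\otimes\bI_r)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and define the effective dimension $d=\tr(\bO^2)/\lambda_1^2$. Since $d^{-2}\le\tr(\bO^4)/\tr^2(\bO^2)\le d^{-1}$, the covariance condition of TTM is equivalent to $d\to\infty$. Their Theorem 1 states that
\[
Q=\frac{G_N-\tr(\mathbf M^T\mathbf M\bP)}{\sqrt{\mathrm{Var}[G_N]}}
\]
is asymptotically $\mathrm N(0,1)$ if $N,d\to\infty$ and one of the two terms of $\mathrm{Var}[G_N]$ dominates the other.

Much is now known about absolute error. Wang and Xu (2022) obtained chi-square mixture approximations under arbitrary covariances. Huang et al.\ (2023) gave finite-sample bounds that need neither variance term to dominate. Fixed $N$ is covered by de Jong (1987) and Li (2023), and Wang and Xu (2019) justified calibration by sign changes at a fixed level.

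Known results on the relative error of $\Pr(Q>x)$ stop at a sixth root. For bounded noise, Theorem 3.4 of Fang and Koike (2023), the closest result to ours, justifies the normal tail under $\mathrm H_0$ for $x=o(d^{1/6})$. Fang, Liu and Shao (2023) compare the norm of a standardized sum with its Gaussian counterpart up to thresholds of order $N^{1/6}$, with constants that depend on the dimension. For self-normalized statistics the usual range is $\log(1/\alpha)=o(N^{1/3})$; see Jing, Shao and Wang (2003) for Student's statistic, Liu et al.\ (2026) for Hotelling's, and Wu, Guo and Zhou (2026) for bootstrapped maxima. Ge, Sang and Shao (2025) go further for a fixed degenerate kernel, but on the logarithmic scale only.

The obstacle at $N^{1/6}$ is the skewness of the data. The main contribution of this paper is to show that high dimension removes this obstacle, and to find how far. If $d\ge N$, the null tail of $Q$ is asymptotically free of the noise distribution for all $x=o(N^{1/2})$, and the sign-change test is accurate down to levels that are almost exponentially small in $N$.

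Section~\ref{s:main} contains the model and the two theorems. Section~\ref{s:ex} shows that the range of the first is optimal, and Section~\ref{s:disc} lists what remains open. Proofs are in the appendices.

\section{Tail Approximations for the Test Statistic}\label{s:main}
Let $N\ge2$ and $\bO\ne\mathbf 0$. We assume that
\begin{equation}\label{model}
\mathrm{vec}(\mathbf X_i)=\mathrm{vec}(\mathbf M)+\bS^{1/2}\mathrm{vec}(\bZ_i),\qquad i=1,\ldots,N,
\end{equation}
where
\begin{enumerate}
\item the $n=Nrc$ elements $Z_{iab}$ are independent, with mean zero and variance one,
\item $\E[\exp(|Z_{iab}|/K)]\le2$ for a constant $K$.
\end{enumerate}
Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. In the theorems and their proofs, they and the constants in $O(\cdot)$ depend only on $K$.

Let $Q^\circ$ be the version of $Q$ with standard normal $Z_{iab}$ and the same $N$, $\mathbf M$ and $\bS$. Put $\kappa^\circ(t)=\log\E[e^{tQ^\circ}]$ and $I(x)=\sup_t\{tx-\kappa^\circ(t)\}$. The share of the variance that is due to the mean is
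\[
\omega^2=\frac{4\,\mathrm{vec}(\mathbf M\bP)^T\bS\,\mathrm{vec}(\mathbf M\bP)}{N\,\mathrm{Var}[G_N]},\qquad 0\le\omega<1.
\]
Define
\[
\lambda=\Big(\frac{1-\omega^2}{d}\Big)^{1/2},\qquad
\delta=\lambda+\Big(\frac\lambda N+\frac{\lambda\omega+\omega^3}{\sqrt N}\Big)^{1/3}.
\]
Under $\mathrm H_0$ we have $\omega=0$ and $\delta=d^{-1/2}+N^{-1/3}d^{-1/6}$. The next two results are proved in Appendix A.

\begin{theorem}\label{t1}
Under model (\ref{model}), for any $\mathbf M$, if $\delta\le\gamma$ and $0\le x\le\gamma/\delta$, then
\[
\left|\frac{\Pr(\pm Q>x)}{\Pr(\pm Q^\circ>x)}-1\right|\le C(1+x)\delta .
\]
Both probabilities equal $\{1-\Phi(x)\}\exp\{x^2/2-I(\pm x)\}\,[1+O\{(1+x)\delta\}]$.
\end{theorem}

Under $\mathrm H_0$ the reference law can be taken free of $N$. Let $\Gamma=\sum_j\lambda_j(\xi_j^2-1)/\sqrt{2\tr(\bO^2)}$, with independent standard normal $\xi_j$.

\begin{corollary}\label{c1}
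Under $\mathrm H_0$ and the conditions of Theorem~\ref{t1}, $\Pr(Q>x)=\Pr(\Gamma>x)[1+O\{(1+x)\delta\}]$ and
\[
\log\frac{\Pr(Q>x)}{1-\Phi(x)}=\frac{\sqrt2}{3}\,\frac{x^3\,\tr(\bO^3)}{\tr^{3/2}(\bO^2)}\{1+O(x/\sqrt d)\}+O\{(1+x)\delta\}.
\]
\end{corollary}

\subsection{Remarks}
If $N,d\to\infty$, then $\delta\to0$ whatever the mean matrix. So, within model (\ref{model}), the theorem of TTM is the case of bounded $x$, and their two conditions on the mean are not needed. Under $\mathrm H_0$ the sample size may stay fixed. Corollary~\ref{c1} also identifies when the normal tail can be used: for $(1+x)\delta\to0$, its relative error vanishes if and only if $x^3\tr(\bO^3)=o\{\tr^{3/2}(\bO^2)\}$.

Model (\ref{model}) is narrower than that of TTM, which requires only that moments up to order eight exist and factorize. It includes the normal, gamma and mixed scenarios of their simulations. Eight moments are not enough for our conclusion. To see this, take $\mathbf M=\mathbf 0$, $\bS=\bI_{rc}$, one column group and standardized $t_9$ noise. Then $Q$ is affine in any one noise variable. The intercept has variance at most one, and by the Paley--Zygmund inequality the slope exceeds $\gamma n^{-1/2}$ in modulus with probability at least $\gamma$. Hence $\Pr(Q>\gamma\sqrt n)\ge\gamma n^{-9}$ for large $n$. Since $\Pr(Q^\circ>x)\le Ce^{-x/2}$, the comparison fails for $x$ of order $\log n$.

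\subsection{Calibration by sign changes}
The law of $\Gamma$ depends on the unknown spectrum of $\bO$, which need not be estimated. For $\sigma\in\{-1,1\}^N$, let $G_N(\sigma)$ be the statistic computed from $\sigma_1\mathbf X_1,\ldots,\sigma_N\mathbf X_N$, and let
\[
p_N=2^{-N}\#\{\sigma:G_N(\sigma)\ge G_N\}.
\]
This is the randomization $p$-value studied by Wang and Xu (2019). It is exactly valid for symmetric noise. The following theorem, proved in Appendix B, assumes no symmetry.

\begin{theorem}\label{t2}
Assume model (\ref{model}) with fixed $K$, and $\mathrm H_0$. If $\alpha\to0$ and
\begin{equation}\label{range}
\log(1/\alpha)=o\left\{\frac{\min(N,d)}{\log^3(Nrc)}\right\},
\end{equation}
then $\Pr(p_N\le\alpha)/\alpha\to1$.
\end{theorem}

Since $p_N\ge2^{1-N}$, the range (\ref{range}) is optimal up to the logarithmic factor when $d\ge N$.

\subsection{Class of covariance matrices}
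The covariance matrix enters the null ranges only through $d$. With $g$ column groups, $\bO$ has $r(c-g)$ nonzero eigenvalues, all between the extreme eigenvalues of $\bS$. If $\bS$ has a bounded condition number, as a first order autoregressive correlation matrix does, then $d$ is of order $r(c-g)$. If $\bS=\bS_2\otimes\bS_1$, then $d$ is the product of the effective dimensions of $\bS_1$ and $\bP\bS_2\bP$. A well-conditioned $\bS_1$ with $r\ge N$ therefore gives the whole range $x=o(N^{1/2})$, however the columns depend on each other.

\section{Two Examples}\label{s:ex}
Each of the two terms of $\delta$ under $\mathrm H_0$ is needed. The first example applies, for instance, to gamma noise. Proofs are in Appendix C.

\begin{proposition}\label{p1}
Let $c=3$, with one column group, $\mathbf M=\mathbf 0$ and $\bS=\bI_{3r}$, so that $d=2r$. Let the noise in (\ref{model}) be i.i.d.\ from a fixed law with nonzero third moment. If $d\to\infty$ and $N=O(d)$, then for every $\epsilon>0$,
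\[
\liminf\ \sup_{0\le x\le\epsilon N^{1/3}d^{1/6}}\left|\frac{\Pr(Q>x)}{\Pr(Q^\circ>x)}-1\right|>0 .
\]
\end{proposition}

\begin{proposition}\label{p2}
Let $d/N^{1/3}\to\infty$ and $d/N\to0$. There are two sequences of null models (\ref{model}), with fixed $K$, the same $\bS$ and $\bP$, and effective dimension $d$, such that the ratio of their values of $\Pr(Q>x)$ tends to infinity at some $x\sim\sqrt{32d}$.
\end{proposition}

Thus, when $d/N^{1/3}\to\infty$, no approximation that depends only on $(N,\bS,\bP)$ has vanishing relative error, uniformly over null models, for all $x=O(1/\delta)$.

\section{Discussion}\label{s:disc}
We have replaced the weak limit of $G_N$ by a relative error bound and shown that a data-driven calibration is accurate far beyond the classical range. The results are theoretical, the constants are not explicit, and we report no simulations. We do not claim that the range of Theorem~\ref{t1} is optimal when $d=O(N^{1/3})$ or under alternatives, nor that the rate $(1+x)\delta$ is optimal inside the range. We do not know whether the logarithmic factor in (\ref{range}) can be removed.

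\appendix
\section{Proof of Theorem \ref{t1} and Corollary \ref{c1}}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Transposition does not conjugate. The vector $Z=(Z_1,\ldots,Z_n)^T$ stacks all the noise variables, and a circle marks the version of a quantity with standard normal $Z$.

Fix $h\in(0,1)$, depending only on $K$, so that $\psi_i(z)=\log\E[e^{zZ_i}]-z^2/2$ is analytic and bounded by $C|z|^3$ for complex $|z|\le4h$. Let $\tilde\psi_i$ be $\psi_i$ times a fixed smooth cutoff that is one for $|z|\le h$ and zero for $|z|\ge2h$. Put $\Psi(\zeta)=\sum_i\tilde\psi_i(\zeta_i)$.

Consider $X=\frac12Z^T\bF Z+b^TZ+\text{const}$, where $\bF=\bV\bV^T$ and $\bV$, $b$ are complex. Let $\eta=\|\bV\|^2$, let $\theta_i$ be the squared length of row $i$ of $\bV$, and let $\theta=\max_i\theta_i\le\eta$. For complex $|w|\le2$ and a real standard normal vector $\xi$ independent of $Z$, put
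\[
\beta=w^2(\bI-w^2\bF)^{-1}b,\qquad \bU=w\bV(\bI-w^2\bV^T\bV)^{-1/2},\qquad\zeta=\zeta(w)=\beta+\bU\xi,
\]
with matrix functions defined by their power series. Call $X$ \emph{admissible} if, for all $|w|\le2$,
\begin{equation}\label{adm}
\eta+\sum_i\left\{\eta\theta_i^2+|F_{ii}|^2+|\beta_i|^3+|\beta_i|(|F_{ii}|+\eta\theta_i)\right\}\le\gamma_0,
\end{equation}
where $\gamma_0=\gamma_0(K)$ is sufficiently small. Then $\sum_i\theta_i^3\le\gamma_0$, $\|\bU\|^2\le C\eta$, and row $i$ of $\bU$ has squared length at most $C\theta_i$.

Part (i) of the next lemma is a form of the Hubbard--Stratonovich transformation. Part (iii) uses formal series because $\E[e^{zX}]$ need not exist.

\begin{lemma}\label{l1}
Let $X$ be admissible and $|w|\le2$.
\begin{enumerate}
\item[(i)] $e^{w^2X}/\E[e^{w^2X^\circ}]=\E_\xi[\exp(\zeta^TZ-\zeta^T\zeta/2)]$.
\item[(ii)] $\E[|e^{\Psi(\zeta)}|^2]\le C$.
\item[(iii)] The coefficients of the formal series $\sum_j\rho_jz^j=(\sum_j\E[X^j]z^j/j!)/\E[e^{zX^\circ}]$ satisfy $|\rho_j|\le C$ for $j\le\gamma/\theta$, where $\gamma$ does not depend on $\gamma_0$.
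\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\bI+\bU^T\bU=(\bI-w^2\bV^T\bV)^{-1}$, so $\bU(\bI+\bU^T\bU)^{-1}\bU^T=w^2\bF$. Up to factors free of $Z$, the Gaussian integral is therefore
\[
\exp\{\beta^TZ+w^2(Z-\beta)^T\bF(Z-\beta)/2\},
\]
which is proportional to $e^{w^2X}$. For standard normal $Z$ both sides of (i) have mean one.

(ii) On the whole complex plane, $\tilde\psi_i(z)=a_{i3}z^3+a_{i4}z^4+a_{i5}z^5+O(|z|^6)$ with $|a_{ij}|\le C$. Put $B_i=(\bU\bU^T)_{ii}=w^2F_{ii}+O(\eta\theta_i)$. Wick's formula gives
\[
\E[\zeta_i^3]=\beta_i^3+3\beta_iB_i,\quad \E[\zeta_i^4]=\beta_i^4+6\beta_i^2B_i+3B_i^2,\quad \E[\zeta_i^5]=\beta_i^5+10\beta_i^3B_i+15\beta_iB_i^2 .
\]
Also $\E[|\zeta_i|^6]\le C(|\beta_i|^6+\theta_i^3)$. By (\ref{adm}), $|\E[\Psi(\zeta)]|\le C$.

Let $f(\xi)=2\,\mathrm{Re}\,\Psi(\zeta)$ and $W^2=\sum_i\min(|\zeta_i|,2h)^4$. Then $|\nabla f|^2\le C\eta W^2$. The Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2) gives
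\[
\E[e^{f-\E f}]\le\E[e^{\pi^2|\nabla f|^2/8}]\le e^{C\eta(\E W)^2}\,\E[e^{C\eta(W-\E W)^2}].
\]
The first factor is bounded, because $\eta\E[W^2]\le C\eta\sum_i(\theta_i^2+|\beta_i|^4)\le C$. The second is bounded by Gaussian concentration, because $W$ is a $C\sqrt\eta$-Lipschitz function of $\xi$ and $\eta$ is small.

(iii) The Taylor coefficients in $w$ of the integrand in (i) are polynomials in $(\xi,Z)$. For fixed $\xi$ and small $w$, the mean of that integrand over $Z$ is $\exp\sum_i\psi_i(\zeta_i(w))$. Hence $\rho_j=\E[\pi_j(\xi)]$, where $\pi_j(\xi)$ is the coefficient of $w^{2j}$ in this last function.

Let $\Xi=\max_i\max_{|w|\le1}|\zeta_i(w)|$. By Cauchy's formula, $m_i=\max_{|w|\le1}|(\bU\xi)_i|$ is at most twice the average of $|(\bU\xi)_i|$ over $|w|=2$. Jensen's inequality then gives $\E[e^{\gamma m_i^2/\theta_i}]\le2$. As $|\beta_i|\le h/2$, we obtain for $y\ge h$
\[
\Pr(\Xi>y)\le\sum_i2e^{-2\gamma y^2/\theta_i}\le Ce^{-\gamma y^2/\theta}\sum_i\theta_i^3\le Ce^{-\gamma y^2/\theta}.
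\]
Let $l\ge0$ be the least integer with $\Xi\le2^lh$. Since $\zeta(0)=0$, Schwarz's lemma gives $|\zeta_i(w)|\le h$ for $|w|\le2^{-l}$. So $|\pi_j|$ is at most $4^{lj}$ times the average of $|e^{\Psi(\zeta(w))}|$ over $|w|=2^{-l}$. Summing over the values of $l$, with the Cauchy--Schwarz inequality and (ii),
\[
|\rho_j|\le C+C\sum_{l\ge1}4^{lj}\exp(-\gamma4^l/\theta).
\]
This is bounded when $j\theta$ is below a small constant.
\end{proof}

We next pass from finitely many moments to a truncated generating function. The device comes from the method of cumulants (Saulis and Statulevi\v cius, 1991). The use of a bounded ratio of generating functions is as in F\'eray, M\'eliot and Nikeghbali (2016).

\begin{lemma}\label{l2}
Let $Y$ be a vector of $k\le3$ real quadratic polynomials in $Z$, and let $R\ge1$. Suppose that for all $z\in\mathbb C^k$ with $|z|\le R$, the polynomial $z^TY$ is admissible with $\theta R^2\le\gamma_0$, and $M^\circ(z)=\E[e^{z^TY^\circ}]$ satisfies $|\log M^\circ(z)|\le C|z|^2$. Then there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le e^{-2R^2}$ such that
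\[
\E[e^{z^TY}\mid\mathcal E]=M^\circ(z)e^{\ell(z)}\qquad(|z|\le\gamma R).
\]
Here $\ell$ is analytic, $\ell(0)=0$, and the derivatives of $\ell$ of order $j\le3$ are $O(R^{-j})$.
\end{lemma}

\begin{proof}
Let $J\in[R^2,R^2+2]$ be even. Fix $|z_0|=R$, apply Lemma~\ref{l1}(iii) to $X=z_0^TY$, and put
\[
\tilde M(s)=M^\circ(sz_0)\sum_{j\le J}\rho_js^j=\sum_{j\ge0}a_js^j .
\]
For $|s|\le1/2$ we have $|\tilde M(s)|\le C|M^\circ(sz_0)|\le e^{CJ}$. Hence $|a_j|\le2^je^{CJ}$. Moreover $a_j=\E[X^j]/j!$ for $j\le J$. Taking $z_0$ along the real coordinate axes gives $\E[|Y|^J]\le(C_1R)^J$ for a constant $C_1$.

Let $\mathcal E=\{|Y|\le e^2C_1R\}$. Then
\begin{equation}\label{trunc}
\E[|Y|^j;\mathcal E^c]\le(e^2C_1R)^je^{-2J}\qquad(0\le j\le J).
\end{equation}
Now
\[
\E[e^{sX};\mathcal E]-\tilde M(s)=\sum_{j>J}\frac{\E[(sX)^j;\mathcal E]}{j!}-\sum_{j\le J}\frac{\E[(sX)^j;\mathcal E^c]}{j!}-\sum_{j>J}a_js^j .
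\]
Take $|s|\le\gamma$ so small that $|s|e^2C_1R^2\le e^{-3}J$. Each sum is then $O(e^{-J})$: the first by $j!\ge(j/e)^j$, the second by (\ref{trunc}), and the third by the bound on $a_j$ after reducing $\gamma$. Also $|M^\circ(sz_0)|\ge e^{-J}$. So $\E[e^{z^TY}\mid\mathcal E]/M^\circ(z)$ is bounded by $C$ for $|z|\le\gamma R$. It is analytic and equals one at the origin. Schwarz's lemma and Cauchy's estimates give the claim on a smaller ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\bA=\{2/\tr(\bO^2)\}^{1/2}\bS^{1/2}(\bP\otimes\bI_r)\bS^{1/2}$. It is positive semidefinite, with $\tr(\bA^2)=2$ and $\|\bA\|=\sqrt{2/d}$. Expanding $G_N$ gives $Q=\frac12Z^T\bF_0Z+b_0^TZ$, where
\[
\bF_0=a(\one\one^T-\bI_N)\otimes\bA,\qquad a^2=\frac{1-\omega^2}{N(N-1)},\qquad b_0=N^{-1/2}\one\otimes v_0,\qquad|v_0|=\omega .
\]
Let $R=\gamma_1/\delta$ with $\gamma_1$ small, and let $|z|\le R$. For $X=zQ$ take $\bV=\sqrt{za}\,[\one,\ \ii\bI_N]\otimes\bA^{1/2}$. Then
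\[
F_{ii}=0,\qquad\eta\le3R\lambda,\qquad\theta\le4R\lambda/N,\qquad\sum_i\theta_i^2\le16R^2/N .
\]
Vectors of the form $\one\otimes v$ are mapped by $\bF_0$ to vectors of that form. So $\beta=N^{-1/2}\one\otimes v$ with $|v|\le CR\omega$, and
\[
\sum_i|\beta_i|^3\le CR^3\omega^3/\sqrt N,\qquad\sum_i|\beta_i|\eta\theta_i\le CR^3\lambda\omega/\sqrt N .
\]
By the definition of $\delta$, both (\ref{adm}) and $\theta R^2\le\gamma_0$ hold. Further,
\begin{equation}\label{kap}
\kappa^\circ(z)=\sum_{l\ge2}z^l\Big\{\frac{\tr(\bF_0^l)}{2l}+\frac{b_0^T\bF_0^{l-2}b_0}2\Big\}=\frac{z^2}2+O(\lambda|z|^3).
\end{equation}
Thus Lemma~\ref{l2} applies to $Y=Q$.

For $0\le x\le\gamma R$, let $t\ge0$ solve $(\kappa^\circ)'(t)=x$, and put $\tau^2=(\kappa^\circ)''(t)$. By (\ref{kap}), $t=x\{1+O(x/R)\}$ and $\tau=1+O(x/R)$. Condition on $\mathcal E$ and tilt by $e^{tQ}$. Under the resulting law, with expectation $\tilde\E$, the characteristic function of $Q-x$ is
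\[
\exp[-\tau^2s^2/2+O\{(|s|+|s|^3)/R\}]\qquad(|s|\le\gamma R).
\]
By Esseen's smoothing inequality, this law is within $C/R$ of $\mathrm N(0,\tau^2)$ in Kolmogorov distance. Put $\mu(y)=e^{y^2/2}\{1-\Phi(y)\}$. Since $e^{-ty}1\{y>0\}$ has total variation at most two,
\[
\Pr(Q>x\mid\mathcal E)=e^{-I(x)+\ell(t)}\,\tilde\E[e^{-t(Q-x)};Q>x]=e^{-I(x)+\ell(t)}\{\mu(t\tau)+O(1/R)\}.
\]
Here $\ell(t)=O(x/R)$. The bounds $\mu(y)\ge\gamma/(1+y)$ and $|\mu'(y)/\mu(y)|\le C/(1+y)$ show that the right side is $e^{-I(x)}\mu(x)[1+O\{(1+x)/R\}]$. Removing the conditioning costs $O(e^{-2R^2})$, which the error term absorbs because $I(x)\le x^2$. The same argument applies to $-Q$ and to $\pm Q^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
The cumulant generating function of $\Gamma$ is $\kappa_\Gamma(z)=\sum_{l\ge2}z^l\tr(\bA^l)/(2l)$. Let $I_\Gamma$ be its Legendre transform. Under $\mathrm H_0$,
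\[
\frac{\tr(\bF_0^l)}{\tr(\bA^l)}=\frac{(N-1)^l+(-1)^l(N-1)}{\{N(N-1)\}^{l/2}},
\]
which is $1$ for $l=2$ and $1+O(l/N)$ for $l\ge3$. So $\kappa^\circ(z)-\kappa_\Gamma(z)=O(|z|^3\delta^3)$. Both suprema are attained in $[0,2x]$, so $I(x)-I_\Gamma(x)=O(x^3\delta^3)$. The tilting argument applies to $\Gamma$ with $\ell=0$, which proves the first claim.

Next, $\Delta_0(t)=\kappa_\Gamma(t)-t^2/2$ equals $t^3\tr(\bA^3)\{1+O(t/\sqrt d)\}/6$. The quantity $x^2/2-I_\Gamma(x)=\inf_t\{(t-x)^2/2+\Delta_0(t)\}$ lies between $\Delta_0(t_*)$ and $\Delta_0(x)$, where $t_*=x\{1+O(x/\sqrt d)\}$ is the minimizer. This proves the second claim.
\end{proof}

\section{Proof of Theorem \ref{t2}}
Identify $Z$ with the $N\times rc$ matrix $\bZ$ whose rows are the $\mathrm{vec}(\bZ_i)^T$. Put
\[
Q_\sigma=\frac{\sigma^T\bZ\bA\bZ^T\sigma}{2N}-\frac{\tr(\bA)}2,\qquad H(x)=\Pr\nolimits_\sigma(Q_\sigma\ge x),
\]
where $\sigma$ is uniform. Each $Q_\sigma$ is convex in $\bZ$, has bounded second moment, and has the law of $\Gamma$ for normal data. Given the data, $G_N(\sigma)$ is an increasing affine function of $Q_\sigma$. Hence $p_N=H(Q_\one)$.

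Define $t>0$ and $u=\kappa_\Gamma'(t)$ by
\begin{equation}\label{tdef}
e^{\kappa_\Gamma(t)-tu}=\sqrt{2\pi}\,t\alpha .
\end{equation}
Then $u\sim t\sim\sqrt{2\log(1/\alpha)}\to\infty$. Let $R=\gamma_1\min(N,d)^{1/2}$ with $\gamma_1$ small. By (\ref{range}),
\begin{equation}\label{gap}
R^2/(t^2\log^3n)\to\infty .
\end{equation}
Call a quantity \emph{negligible} if it is $O(e^{-\gamma R^2})$. It stays so after multiplication by $n^Ce^{Ct^2}$. All statements below are for sufficiently large $N$.

Following Hoeffding (1952), we study $H$ through independent copies of the signs. Let $\sigma^1=\one$ and let $\sigma^2,\sigma^3$ be independent and uniform. For $k\le3$ put $m=\max_{i<j\le k}|(\sigma^i)^T\sigma^j|/N$, with $m=0$ if $k=1$. For $y\in\mathbb R^k$ let
\[
\mathcal B(y)=\{Q_{\sigma^j}\ge u+y_j/t\text{ for all }j\le k\}.
\]

\begin{lemma}\label{l3}
For fixed $y$, $\Pr\{\mathcal B(y)\}\sim\alpha^ke^{-\sum y_j}$. There is also an event $\mathcal G$, whose complement has negligible probability, such that $\E[1+Nm^2;\mathcal B(y)\cap\mathcal G]\le C\alpha^ke^{-\sum y_j}$ for all $y\in\mathbb R^k$.
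\end{lemma}

\begin{proof}
Fix the signs and let $Y=(Q_{\sigma^j})_{j\le k}$. For $z^TY$ with $|z|\le R$, take $b=0$ and
\[
\bV=N^{-1/2}[\sqrt{z_1}\sigma^1,\ldots,\sqrt{z_k}\sigma^k]\otimes\bA^{1/2}.
\]
Then $\eta\le CR/\sqrt d$, $\theta\le CR/(N\sqrt d)$ and $\sum|F_{ii}|^2\le\sum\theta_i^2\le CR^2/N$. Also
\[
\log M^\circ(z)=\sum_{l\ge2}\frac{\tr(\bA^l)}{2l}\,\tr\Big[\Big\{\sum_j\frac{z_j\sigma^j(\sigma^j)^T}N\Big\}^l\Big]=\sum_j\kappa_\Gamma(z_j)+\Delta(z).
\]
Here $|\Delta(z)|\le Cm^2|z|^2$, because a nonconstant cyclic sequence of indices changes value at least twice. So Lemma~\ref{l2} applies.

Condition on $\mathcal E$ and tilt by $e^{t\one^TY}$. By Taylor's formula and Cauchy's estimates, the characteristic function $\varphi$ of $Y-u\one$ satisfies, for $|s|\le\gamma R$,
\[
\log\varphi(s)=\ii s^Tv-\tfrac12|s|^2[1+O\{(t+|s|)/R+m^2\}],
\]
where $v$ is real and $|v|\le C(tm^2+1/R)$. Hence $|\varphi(s)|\le e^{-|s|^2/4}$ if $m\le m_0$, a small constant. If $tm\to0$, then $\varphi(s)\to e^{-|s|^2/2}$.

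Let $f_0(x)=\prod_je^{-x_j}1\{x_j\ge0\}$. By (\ref{tdef}),
\[
\Pr\{\mathcal B(y)\mid\mathcal E\}=\alpha^ke^{-\sum y_j}e^{O(t^2m^2+t/R)}L(f_0),\qquad L(f)=(\sqrt{2\pi}\,t)^k\,\tilde\E[f\{t(Y-u\one)-y\}].
\]
If $f$ is continuous and integrable, and its Fourier transform $\hat f$ has compact support, then
\[
L(f)=(2\pi)^{-k/2}\int\hat f(s/t)e^{-\ii s^Ty/t}\varphi(s)\,ds .
\]
As $t=o(R)$, this is bounded uniformly in $y$ when $m\le m_0$. It tends to $\int f$ when $y$ is fixed and $tm\to0$.

The function $e^{-x}1\{x\ge0\}$ lies between two such functions $f^-$ and $f^+$ with $\int(f^+-f^-)$ arbitrarily small (Graham and Vaaler, 1981). Then $f_0$ lies below $\prod_jf^+(x_j)$ and above this product minus $\sum_j(f^+-f^-)(x_j)\prod_{i\ne j}f^+(x_i)$. So both conclusions hold for $f_0$, whose integral is one.

Finally let $\mathcal G=\mathcal E\cap\{m\le m_0\}$ and average over the signs. Since $\Pr(m>x)\le6e^{-Nx^2/2}$ and $t^2=o(N)$, we have $tm\to0$ in probability, and $(1+Nm^2)e^{Ct^2m^2}$ is uniformly integrable.
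\end{proof}

Lemma~\ref{l3} gives the first two conditional moments of $H$. For fixed $y_1$ and $y$ it follows that
\begin{equation}\label{quench}
H(u+y/t)/\alpha\to e^{-y}\quad\text{in probability, given }Q_\one\ge u+y_1/t .
\end{equation}
We must still exclude rejections caused by an unusually small $H$. For this we represent the tilted law as a mixture of product laws, as Bauerschmidt and Bodineau (2019) do for spin systems.

In Lemma~\ref{l1} take $X=tQ_\one$, $w=1$ and $\bV=\sqrt{t/N}\,\one\otimes\bA^{1/2}$, so that $\zeta=\bU\xi$ is real. On the event $\mathcal I=\{\max_i|\zeta_i|\le h\}$, let $P_\zeta$ be the law of $Z$ tilted by $e^{\zeta^TZ}$. Put $\nu(\mathcal D)=\E_\xi[P_\zeta(\mathcal D);\mathcal I]$.

\begin{lemma}\label{l4}
(i) For every Borel set $\mathcal D$ and real $y$,
\[
\Pr(Z\in\mathcal D,\ Q_\one\ge u-y/t)\le Ct\alpha e^y\nu(\mathcal D)^{1/2}+Ce^{-\gamma N}.
\]
(ii) If $\mathcal K$ is convex and at distance at least $y$ from $\mathcal D$, then $\min\{\nu(\mathcal K),\nu(\mathcal D)\}\le Ce^{-\gamma\Lambda}$, where $\Lambda=\min(y^2/\log^2n,\,y)$.
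\end{lemma}

\begin{proof}
(i) Let $q(Z)=\Pr_\xi\{\max_i|(\bF Z+\bV\xi)_i|\le h\}$. Completing the square as in Lemma~\ref{l1}(i) gives
\[
\E_\xi[\exp(\zeta^TZ-|\zeta|^2/2);\mathcal I]=q(Z)\,e^{tQ_\one-\kappa_\Gamma(t)}.
\]
So the probability in (i) is at most $\E[1-q(Z)]+e^{\kappa_\Gamma(t)-tu+y}\,\E_\xi[e^{\Psi(\zeta)}P_\zeta(\mathcal D);\mathcal I]$. The second term has the required bound by (\ref{tdef}), the Cauchy--Schwarz inequality and Lemma~\ref{l1}(ii).

Row $i$ of $\bF$ has squared length at most $\theta_i$ and entries at most $\sqrt{\theta\theta_i}$ in modulus. Bernstein's inequality and $\sum\theta_i^3\le1$ give
\[
\E[1-q(Z)]\le C\sum_ie^{-2\gamma/\sqrt{\theta\theta_i}}\le Ce^{-\gamma/\theta}\le Ce^{-\gamma N}.
\]

(ii) For independent variables in $[-a,a]$, the probabilities of a convex set and of a set at distance $y$ from it have product at most $e^{-y^2/(16a^2)}$ (Talagrand, 1995). We extend this by truncation, as in Adamczak (2005). Let $Z'$ be $Z$ with coordinates clipped at $\pm C\log n$. Under $P_\zeta$ the coordinates are independent with a uniformly bounded exponential moment, so $\exp(\gamma\sum_i|Z_i-Z_i'|)$ has mean at most $(1+1/n)^n$. Thus $P_\zeta(|Z-Z'|>y/4)\le Ce^{-\gamma y}$. Apply Talagrand's inequality to $Z'$ and the $y/4$-neighborhoods of the two sets. This gives, on $\mathcal I$,
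\begin{equation}\label{prod}
\min\{P_\zeta(\mathcal K),P_\zeta(\mathcal D)\}\le Ce^{-\gamma_2\Lambda}.
\end{equation}

Let $\epsilon$ be a small constant. We may assume that $\Lambda$ is large and that $\nu(\mathcal D)\ge2e^{-\epsilon\Lambda}$. The set of $\xi'\in\mathcal I$ with $P_{\zeta'}(\mathcal D)\ge e^{-\epsilon\Lambda}$ then has probability at least $e^{-\epsilon\Lambda}$. By Gaussian concentration, outside an event of probability $e^{-\epsilon\Lambda}$ there is such a $\xi'$ with $|\xi-\xi'|^2\le8\epsilon\Lambda$. Since $|\psi_i''|\le C$ on $[-3h,3h]$, for $\xi\in\mathcal I$ we have $\int(dP_{\zeta'}/dP_\zeta)^2dP_\zeta\le e^{C|\zeta-\zeta'|^2}$. The Cauchy--Schwarz inequality gives $P_\zeta(\mathcal D)\ge e^{-C\epsilon\Lambda}$. For small $\epsilon$, (\ref{prod}) forces $P_\zeta(\mathcal K)\le Ce^{-\gamma_2\Lambda}$. Averaging over $\xi$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
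Steps 1 and 2 adapt Talagrand's (2003) way of bounding a partition function from below, which combines a second moment estimate with concentration.

\emph{Step 1: a set of regular data.} Let $a_N=1+\sqrt{N/d}$. Suppose $\mathbf W$ has $N$ rows and independent centered entries with bounded fifth moments. Then $\E\|\mathbf W\bA\|\le C(\sqrt N\|\bA\|+|\bA|)\le Ca_N$ (Vershynin, 2011, Theorem 1.1 and the remarks after it). Under $P_\zeta$ the mean of $Z_i$ is $\zeta_i+O(\zeta_i^2)$. Moreover
\[
\E[|(\bI_N\otimes\bA)\zeta|^2]\le Ct\,\tr(\bA^3)\to0,\qquad\sum_i\E[\zeta_i^4]\le Ct^2/N\to0,
\]
so in particular $\Pr(\mathcal I)\to1$. Hence the convex set $\{\|\bZ\bA\|\le C_2a_N\}$ has $\nu$-measure at least $1/2$ for a constant $C_2$. Its distance from $\{\|\bZ\bA\|>2C_2a_N\}$ is at least $\gamma\sqrt d$. By Lemma~\ref{l4} and (\ref{gap}), the latter set has probability $o(1)$ given $Q_\one\ge u$.

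Let $\mathcal S=\{\sigma:Q_\sigma\ge u-4/t\}$. Let $\mathcal D$ be the set of data for which
\[
\|\bZ\bA\|\le2C_2a_N,\qquad\Pr\nolimits_\sigma(\mathcal S)\ge40\alpha,\qquad\E_{\sigma,\sigma'}[(\sigma^T\sigma'/N)^2;\ \sigma,\sigma'\in\mathcal S]\le C_3\alpha^2/N .
\]
For the second condition use (\ref{quench}) and $e^4>40$. For the third use Lemma~\ref{l3} with $k=3$ and Markov's inequality. For large $C_3$ we get $\Pr(Z\in\mathcal D,\ Q_\one\ge u)\ge\alpha/2$. Lemma~\ref{l4}(i) then gives $\nu(\mathcal D)\ge\gamma/t^2\ge\gamma/n$.

\emph{Step 2: the lower tail of $H$.} For integers $8\le j\le5t^2$ we claim that
\begin{equation}\label{low}
\Pr\{Q_\one\ge u-(j+1)/t,\ H(u-j/t)\le\alpha\}\le C\alpha e^{-j}.
\end{equation}
The function $f_j(\bZ)=\E_\sigma[(Q_\sigma-u+j/t)_+]$ is convex, and so is the set $\mathcal K_j=\{f_j\le4j\alpha/t\}$.

Let $\bZ'\in\mathcal D$, and let $\mathbf B$ be the average of $\sigma\sigma^T/N$ over its set $\mathcal S$. Then $|\mathbf B|^2$ is the average of $(\sigma^T\sigma'/N)^2$ over $\mathcal S\times\mathcal S$, so $|\mathbf B|^2\le C/N$. The average over $\mathcal S$ of the gradient of $Q_\sigma$ at $\bZ'$ is $\mathbf B\bZ'\bA$, whose norm is at most $Ca_N/\sqrt N\le C/R$. By convexity, whenever $|\bZ-\bZ'|\le\gamma jR/t$,
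\[
f_j(\bZ)\ge40\alpha\{(j-4)/t-C|\bZ-\bZ'|/R\}\ge10j\alpha/t .
\]
So $\mathcal K_j$ is at distance at least $\gamma jR/t$ from $\mathcal D$. By (\ref{gap}), the corresponding $\Lambda$ satisfies $\Lambda/(j\log n)\to\infty$ uniformly in $j$. Lemma~\ref{l4}(ii) gives $\nu(\mathcal K_j)\le n^{-4j}$. By Lemma~\ref{l4}(i), data in $\mathcal K_j$ contribute at most $C\alpha e^{-j}$ to (\ref{low}).

Put $D_j=\E_\sigma[(Q_\sigma-u-2j/t)_+]$. Then $f_j\le(3j/t)H(u-j/t)+D_j$. So outside $\mathcal K_j$, the event in (\ref{low}) forces $D_j>\alpha/t$. Integrate the bound of Lemma~\ref{l3} with $k=2$ over $y_2\ge2j$, and use the Cauchy--Schwarz inequality on $\mathcal G^c$. This gives
\[
\E[D_j;\ Q_\one\ge u-(j+1)/t]\le C\alpha^2e^{-j}/t .
\]
Markov's inequality completes the proof of (\ref{low}).

\emph{Step 3: conclusion.} Fix $\epsilon>0$ and an integer $J\ge8$. As $H$ is nonincreasing, Lemma~\ref{l3} and (\ref{quench}) give
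\[
\Pr(p_N\le\alpha)\ge\Pr\{Q_\one\ge u+\epsilon/t,\ H(u+\epsilon/t)\le\alpha\}\sim\alpha e^{-\epsilon}.
\]
For the upper bound, split $\{p_N\le\alpha\}$ according to the value of $Q_\one$.
\begin{itemize}
\item Values at least $u-\epsilon/t$ contribute at most $\alpha\{e^\epsilon+o(1)\}$, by Lemma~\ref{l3}.
\item Values in $[u-J/t,u-\epsilon/t)$ force $H(u-\epsilon/t)\le\alpha$ and contribute $o(\alpha)$, by (\ref{quench}).
\item Values in $[-3t,u-J/t)$ contribute at most $C\alpha e^{-J}$, by (\ref{low}).
\item By Lemma~\ref{l2} with $z=-t$, $\Pr(Q_\one<-3t)\le Ce^{-2t^2}+e^{-2R^2}=o(\alpha)$.
\end{itemize}
Let $J\to\infty$ and $\epsilon\to0$.
\end{proof}

\section{Proofs for the Examples}
\begin{proof}[Proof of Proposition~\ref{p1}]
Use $R$, $\mathcal E$ and $\ell$ from the proof of Theorem~\ref{t1}. As $N=O(d)$, $R^3$ is of exact order $N\sqrt d$. Suppose that along a subsequence the tail ratio tends to one uniformly on $[0,\epsilon R]$, where we may take $\epsilon$ small.

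Let $t=sR$ with $s>0$ small and fixed, and write $\E[e^{tQ}\mid\mathcal E]=\int te^{tx}\Pr(Q>x\mid\mathcal E)\,dx$. The range $x<0$ contributes at most one. The range $x>\epsilon R$ contributes $O(1)$, because $\Pr(Q>x\mid\mathcal E)\le Ce^{4t^2-2tx}$. The same bounds hold for $Q^\circ$, and $\E[e^{tQ^\circ}]\to\infty$. On $[0,\epsilon R]$ the conditioning changes the tail by a factor $1+o(1)$. Hence $\ell(sR)\to0$ for all small $s>0$, and Vitali's theorem gives $R^3\ell'''(0)\to0$.

On the other hand, (\ref{trunc}) gives $\ell'''(0)=\E[Q^3]-\E[(Q^\circ)^3]+o(R^{-3})$. Only cubes of single products $Z_iZ_j$ contribute to this difference. The cubes of the entries of $\bP$ sum to $2/3$, so the difference equals
\[
(\E[Z_1^3])^2\sum_{i<j}(\bF_0)_{ij}^3=\tfrac13(\E[Z_1^3])^2\{dN(N-1)/2\}^{-1/2}.
\]
This is of exact order $R^{-3}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
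Let $c=2$, with one column group, and $\bS=\bI_2\otimes\mathrm{diag}(1,\epsilon,\ldots,\epsilon)$, where $(r-1)\epsilon^2=d-1$. In both models $Z_{i12}$ is a random sign and all rows of $\bZ_i$ but the first are normal. In model 1, $Z_{i11}$ is a random sign. In model 2 it has a fixed bounded law with nonzero third moment.

With $S=\sum_i(Z_{i11}-Z_{i12})/\sqrt{2N}$ we have $(N-1)G_N=S^2-D+B$, where $0\le D\le C$. The term $B$ comes from the other rows. It is independent of $(S,D)$ and has the same law in both models. As $r\to\infty$ it tends to a centered normal law of variance at most $2d$. Choose $r$ so large that $\Pr(B\ge0)\ge1/3$ and $\Pr(B>6d)\le e^{-8d}$.

The event $\{(N-1)G_N>8d\}$ is $\{Q>x\}$ with $x\sim\sqrt{32d}$. Cram\'er's theorem (Petrov, 1975, Chapter VIII) states that for $0\le y=o(\sqrt N)$,
\[
\Pr(\pm S>y)\sim\{1-\Phi(y)\}\exp\{\pm m_3y^3/(6\sqrt N)+O(y^4/N)\},
\]
where $m_3$ is the third moment of $(Z_{i11}-Z_{i12})/\sqrt2$.

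In model 1 the event therefore has probability at least $e^{-(4+o(1))d}$. Values of $B$ outside $[-8d,6d]$ contribute at most $e^{-(8+o(1))d}$. So its probability is at most
\[
\{1+o(1)\}\,\E[\Pr\nolimits_1(S^2>8d-B\mid B);\ -8d\le B\le6d].
\]
In model 2 its probability is at least $\E[\Pr_2(S^2>8d-B+C\mid B);\ -8d\le B\le6d]$. Uniformly for $2d\le y\le16d$, Cram\'er's theorem gives
\[
\Pr\nolimits_2(S^2>y+C)/\Pr\nolimits_1(S^2>y)\ge\gamma\exp(\gamma d^{3/2}/\sqrt N)\to\infty.\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Adamczak, R. (2005). Logarithmic Sobolev inequalities and concentration of measure for convex functions and polynomial chaoses. \emph{Bull. Pol. Acad. Sci. Math.} 53.
\item Allen, G. I. and Tibshirani, R. (2010). Transposable regularized covariance models with an application to missing data imputation. \emph{Ann. Appl. Stat.} 4.
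\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.
\item Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28; arXiv:2205.13307.
\item Fang, X., Liu, S.-H. and Shao, Q.-M. (2023). Cram\'er-type moderate deviation for quadratic forms with a fast rate. \emph{Bernoulli} 29; arXiv:2111.00679.
\item F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence}. Springer.
\item Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate U-statistics. arXiv:2501.03915.
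\item Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.
\item Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. \emph{COLT}; arXiv:2302.05686.
\item Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.
\item Li, J. (2023). Finite sample $t$-tests for high-dimensional means. \emph{J. Multivariate Anal.} 196.
\item Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry--Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.
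\item Petrov, V. V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
\item Saulis, L. and Statulevi\v cius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.
\item Talagrand, M. (2003). \emph{Spin Glasses: A Challenge for Mathematicians}. Springer.
\item Touloumis, A., Tavar\'e, S. and Marioni, J. C. (2015). Testing the mean matrix in high-dimensional transposable data. \emph{Biometrics} 71; arXiv:1404.7683.
\item Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probab. Theory Related Fields} 150.
\item Wang, R. and Xu, X. (2019). A feasible high dimensional randomization test for the mean vector. \emph{J. Statist. Plann. Inference} 199.
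\item Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. \emph{Biometrika} 109.
\item Wu, W., Guo, X. and Zhou, W.-X. (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
\end{list}

\end{document}
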